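# Who Picks the Opinion Leader: How a Few Tokens Steer Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the implicit opinion leader dynamics of Liu and Song, tokens on the sphere attend to their neighbors in a fixed graph and converge to a common direction, the leader. We ask how far a few tokens can move this leader by changing only their initial states. Linear consensus theory predicts a displacement proportional to their share of the total degree. We show that this prediction can fail by as much as possible. If one global token joins $K$ equal attention blocks, then for almost every concentrated state of the blocks, that token can place the leader within angle $\pi/K$ of any target. A similar statement holds on every tree. In both cases the signed area of the leaders available to a token obeys an exact formula that does not depend on the states of the other tokens. Conversely, we prove that small coalitions whose edges are redundant have only proportional influence. For a sliding window of half-width $w$ on $n$ otherwise unanimous tokens, this gives a threshold of sharp order. Any $k\le cw$ tokens move the leader by $O(k/n)$, whereas $Cw$ consecutive tokens can move it to any point of the sphere, however large $n$ is.

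## 1 Introduction

Deep attention is often modeled as a system of particles on the unit sphere (Geshkovski et al., 2025). Liu and Song (2026) use this model to study sparse attention. In their implicit dynamics, each connected group of tokens that starts in a cap of radius less than $\pi/4$ converges to a single direction, which they call its opinion leader. Their theorem places the leader in the initial cap, but it requires every token to start there. This leads to our question: *if a few tokens may start anywhere, how much control do they have over the leader?*

Existing theory explains when a leader exists. For $d\ge3$, almost every initial state reaches consensus on every connected undirected graph (Markdahl et al., 2018; Criscitiello et al., 2024). These results do not locate the limit. In linear averaging the limit is the degree-weighted mean, so a coalition with a vanishing share of the degree has vanishing influence (DeGroot, 1974; Golub and Jackson, 2010). Attention dynamics linearize to this model near consensus, which suggests the same answer.

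**Our contributions.** Let $G$ be a connected undirected graph on $[n]=\{1,\dots,n\}$, $n\ge2$, with a loop at every token. Write $\mathcal N_i$ for the neighborhood of token $i$ and $d_i=|\mathcal N_i|$. For $\beta>0$ and $d\ge2$, we study

$$
d_i\,\dot x_i=\sum_{j\in\mathcal N_i}W_{ij}\,\mathbf P^\perp_{x_i}x_j,\qquad W_{ij}=e^{\beta(\langle x_i,x_j\rangle-1)},\qquad x_i\in\mathbb S^{d-1},\tag{1}
$$

where $\mathbf P_x^\perp y=y-\langle x,y\rangle x$. This is the implicit model with time rescaled by $e^\beta$. No token is pinned or controlled after time zero. We prove three results.

1. **Brokers: one token can pick the leader.** On trees, and on blocks joined by a global token, one token can steer the leader to any target, up to an error set by the heaviest group that its removal leaves. We also compute its influence exactly as an average topological degree.

2. **Redundant coalitions: influence is proportional to degree.** If a small coalition contributes little to the conductance of the graph, it cannot move the leader of a nearly unanimous majority by more than a constant times its degree share and the majority's spread.

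3. **Sliding windows: the breakdown point is the window width.** The number of tokens needed to overturn a unanimous majority is $\Theta(w)$, independently of the sequence length and the dimension.

## 2 Steering the Opinion Leader

Let $\mathcal B$ be the set of initial configurations for which all tokens converge to one point, and let $L(x)$ denote that point. For a set $A$ of tokens, define its volume and its mass by

$$
\operatorname{vol}(A)=\sum_{i\in A}d_i,\qquad m(A)=\frac{\operatorname{vol}(A)}{\operatorname{vol}([n])}.
$$

We write $E$ for the set of edges other than loops and $d_{\mathbb S}$ for geodesic distance.

### 2.1 Steering by a Single Broker

Fix a token $v$. Let $\mathcal I_1,\dots,\mathcal I_K$ be the components of $G-v$, and put $m_k=m(\mathcal I_k)$ and $m_*=\max_k m_k$. The initial states $z$ of the other tokens form the *background*. If $v$ starts at $\xi$ and consensus is reached, we denote the leader by $L_z(\xi)$. Let $\mathcal R_z$ be the image of $L_z$.

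**Assumption 2.1 (Broker structure).** One of the following holds.

- **(T)** Apart from its loops, $G$ is a tree. In this case $\mathcal O$ denotes the set of all backgrounds.
- **(G)** The token $v$ is adjacent to all tokens, and for some $\alpha\in(0,\pi/4)$ every $\mathcal I_k$ is a clique with more than $(\beta+2)e^\beta/\cos2\alpha$ tokens. In this case $\mathcal O$ denotes the set of backgrounds in which every $\mathcal I_k$ has diameter less than $2\alpha$.

Case (G) is block-local attention with one global token. The blocks may lie in different caps or in the same cap.

Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\mathsf a_d(r)$ be the measure of a cap of radius $r$. The Brouwer degree $\deg(L_z,y)$ counts the solutions of $L_z(\xi)=y$ with orientation.

**Theorem 2.2 (One token picks the leader).** *Under Assumption 2.1, the following holds for almost every $z\in\mathcal O$. The set $X=\{\xi:(\xi,z)\notin\mathcal B\}$ is finite, and there are open caps $B_\xi$, $\xi\in X$, of radius at most $\pi m_*$ with these properties.*

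*(a) Every point outside $\bigcup_\xi\overline{B_\xi}$ belongs to $\mathcal R_z$, and every $\partial B_\xi$ lies in the closure of $\mathcal R_z$. Consequently,*

$$
\sup_{y\in\mathbb S^{d-1}}\ \inf_{\xi\notin X}\ d_{\mathbb S}\big(L_z(\xi),y\big)\le\pi m_*.\tag{2}
$$

*(b) The degree $\deg(L_z,y)$ is defined for $y\notin\bigcup_\xi\partial B_\xi$, and*

$$
\int\deg(L_z,y)\,d\mu(y)=\Pi_v:=1-\sum_{k=1}^K\mathsf a_d(\pi m_k).\tag{3}
$$

The bound (2) does not weaken as the mass of $v$ tends to zero. It also holds for almost every background inside an arbitrarily small cap, so near-unanimity of the other tokens gives no protection. The proof is in Appendix C.2.

Formula (3) depends on neither $\beta$ nor $z$. On a tree it defines a distribution of power among the tokens.

**Corollary 2.3 (Power concentrates in high dimension).** *On a tree, $\Pi_v\ge0$ for all $v$ and $\sum_v\Pi_v=1$. For $d=2$, $\Pi_v=m(\{v\})$. If $m_*<1/2$ for the token $v$, then $\Pi_v\to1$ as $d\to\infty$.*

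On the circle, (3) therefore returns the weights of linear averaging. In high dimension it assigns almost all power to the centroid of the tree, when that centroid is unique.

### 2.2 Robustness to Redundant Coalitions

A broker is the only connection between the groups it joins. We next measure how far a coalition is from this situation. For $S\subsetneq[n]$, put $H=[n]\setminus S$. Let $E_S$ be the edges meeting $S$ and $E_H$ the remaining edges. The *brokerage* $\eta(S)\in[0,\infty]$ is the least $\eta$ such that every $\psi:H\to\mathbb R$ has an extension to $[n]$ with

$$
\sum_{E_S}(\psi_i-\psi_j)^2\le\eta\sum_{E_H}(\psi_i-\psi_j)^2.
$$

It is infinite when removing $S$ disconnects $G$. Write $d_{\min}=\min_i d_i$.

**Theorem 2.4 (Proportional influence).** *There are $c,C>0$, depending only on $\beta$, with the following property. Let $u\in\mathbb S^{d-1}$, and suppose that $\theta_j:=d_{\mathbb S}(x_j(0),u)<\pi/12$ for all $j\in H$. Suppose also that*

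$$
\eta(S)\le c,\qquad Q:=\operatorname{vol}(S)+\sum_{j\in H}d_j\theta_j^2\le c\,d_{\min}^2.
$$

*Then, whatever the initial states in $S$, the tokens of $H$ stay within $\pi/12$ of $u$ for all time. If $x(0)\in\mathcal B$, then*

$$
d_{\mathbb S}\big(L(x(0)),u\big)\le C\Big(m(S)+\sum_{j\in H}m(\{j\})\,\theta_j\Big).\tag{4}
$$

A coalition can remain near the antipode of the majority for an arbitrarily long time, so a finite-time perturbation estimate cannot give (4). The proof in Appendix C.3 uses a Lyapunov function that measures distance from a line instead of a point.

### 2.3 The Breakdown Point of Sliding Windows

For $1\le w\le n-1$, the sliding-window mask joins $i$ and $j$ when $|i-j|\le w$. The case $w=n-1$ is dense attention. Fix $u\in\mathbb S^{d-1}$. Let $\operatorname{Inf}(k)$ be the supremum of $d_{\mathbb S}(L(x),u)$ over all $x\in\mathcal B$ in which at most $k$ tokens differ from $u$.

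**Theorem 2.5 (Threshold at the window width).** *There are $c,C>0$ depending only on $\beta$, and an absolute constant $C_0$, such that the following hold for all $n$, $w$ and $d$.*

*(a) If $k\le cw$, then $\dfrac{\pi k}{4n}\le\operatorname{Inf}(k)\le\dfrac{Ck}{n}$.*

*(b) For every $y\in\mathbb S^{d-1}$ there is $x\in\mathcal B$ with $L(x)=y$ in which all tokens equal $u$, except for at most $\lceil C_0(1+\beta)w\rceil$ consecutive ones.*

*(c) There is $\gamma=\gamma(w,\beta)$ such that, for the configuration $x$ in (b), every $\tilde x$ with $\delta:=\max_i|\tilde x_i-x_i|\le n^{-\gamma}$ lies in $\mathcal B$ and satisfies $|L(\tilde x)-y|\le n^\gamma\delta$.*

As $k$ crosses the scale $w$, the influence rises from order $w/n$ to its maximum value $\pi$. The coalition in (b) winds once around a great circle, and its position in the sequence depends on $y$. For $d\ge3$ such a loop can slip off the sphere. Part (c) shows that polynomial precision is enough to prevent this. The proof is in Appendix C.4.

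## 3 Examples

The table applies the theorems to common masks. In the first three rows the other tokens are unanimous. In the last three the background is almost any point of $\mathcal O$.

| Mask | Tokens changed | Their mass | Effect on the leader |
|---|---|---|---|
| Dense | any $k\le cn$ | $k/n$ | moves by $O(k/n)$ |
| Window $w$ | any $k\le cw$ | $\Theta(k/n)$ | moves by $O(k/n)$ |
| Window $w$ | $O(w)$ consecutive | $O(w/n)$ | reaches any target |
| Path, $n$ odd | middle token | $3/(3n-2)$ | within $\pi/2$ of any target |
| $K$ equal paths from a center | center | $(K+1)/(3n-2)$ | within $\pi/K$ of any target |
| $K$ blocks of large size $b$, one global token | global token | at most $1/b$ | within $\pi/K$ of any target |

With $K=b\approx\sqrt n$ in the last row, the mass of the global token and its steering error both tend to zero.

## 4 Conclusions

Degree weights describe influence near consensus, but under a sparse mask they need not describe it globally. A token that is the only link between many light groups can choose their common limit almost freely, and a few window-widths of tokens can overturn an arbitrarily long unanimous sequence. Small coalitions with redundant edges, including all small coalitions in dense attention, have only proportional influence on a unanimous majority.

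## A Discussion and Future Work

The results concern the infinite-depth limit of model (1), with a symmetric mask and identity weight matrices. We make no claim about trained networks.

The words "almost every" in Theorem 2.2 cannot be removed. If the background is exactly unanimous at $u$ and $\xi\ne-u$, Lemma C.1(iv) shows that the leader moves by only $m(\{v\})\,d_{\mathbb S}(\xi,u)$. For a generic background, the positions of $v$ that bring the leader within $\pi m_*+\varepsilon$ of a target form a nonempty open set, but we do not bound its measure. For windows with $w\ge2$, we prove steering only for backgrounds polynomially close to unanimity. Extending this to a cap of fixed radius remains open.

## B Related Work

**Attention dynamics and synchronization.** Almost-global consensus is known for connected undirected masks when $d\ge3$ (Markdahl et al., 2018; Criscitiello et al., 2024) and for dense attention on the circle (Polyanskiy et al., 2025). It can fail on directed graphs (Sidorenko and Thunberg, 2026). Under a causal mask with identity values, the first token determines the limit (Karagodin et al., 2024). That token attends only to itself, so linear theory already gives it full weight. Our steering tokens have vanishing weight.

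The edge-by-edge analysis of equilibria on trees is classical (see Sarlette and Sepulchre, 2009). So are the conservation of mean phase and twisted states on the circle (Wiley et al., 2006), on which the construction in Theorem 2.5(b) is based. To our knowledge, the steering bound (2), the formula (3), the estimate (4) and the threshold in Theorem 2.5 are new.

**Influence and social choice.** The word broker comes from Burt (1992). Measuring an agent's power by a topological degree is an idea of Chichilnisky (1983), who showed that continuous Paretian aggregation rules on spheres have a manipulator (see Baigent, 2011). That theorem does not apply to $L$, which is undefined on the stable manifolds of saddles and in general has no continuous extension. The proof of Theorem 2.2 computes the contribution of these singularities.

## C Supplementary Proofs

### C.1 Preliminaries

Write $\phi_t$ for the flow of (1), $c_{ij}=\langle x_i,x_j\rangle$ and $\kappa=e^{-2\beta}$, so that $\kappa\le W_{ij}\le1$. System (1) is gradient descent, in the metric with weights $d_i$, for the energy

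$$
\mathcal E=\frac1\beta\sum_E(1-W_{ij}),\qquad 0\le\mathcal E\le\sum_E(1-c_{ij}),\qquad \dot{\mathcal E}=-\sum_i d_i|\dot x_i|^2.
$$

**Lemma C.1 (Basic properties).**

*(i) Every trajectory converges to an equilibrium.*

*(ii) If all tokens lie in a closed cap of radius less than $\pi/2$, they stay in it and reach consensus.*

*(iii) The set $\mathcal B$ is open. On $\mathcal B$, the map $x\mapsto\phi_t(x)$ is continuous uniformly in $t\ge0$. Hence $L$ is continuous, and convergence is uniform on compact subsets of $\mathcal B$.*

*(iv) For orthonormal $p,q$, the configurations $x_i=p\cos\theta_i+q\sin\theta_i$ form an invariant set, on which*

$$
d_i\dot\theta_i=\sum_{j\in\mathcal N_i}f(\theta_j-\theta_i),\qquad f(s)=e^{\beta(\cos s-1)}\sin s.
$$

*For continuous real-valued angles, $\sum_i d_i\theta_i$ is conserved.*

*Proof.* Part (i) is Łojasiewicz's theorem for analytic gradient flows on compact manifolds (Absil et al., 2005).

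For (ii), let $a$ be the center of the cap and $h_i=\langle a,x_i\rangle$. If $h_i>0$ is minimal, then

$$
d_i\dot h_i=\sum_{j\in\mathcal N_i}W_{ij}(h_j-c_{ij}h_i)\ge h_i\sum_{j\in\mathcal N_i}W_{ij}(1-c_{ij})\ge0.
$$

So the cap is invariant. At the limiting equilibrium, this inequality forces every neighbor of a minimizing token to coincide with it. Connectivity then gives consensus.

For (iii), a trajectory in $\mathcal B$ enters the interior of any small cap around its leader in finite time. Nearby trajectories do the same, and they stay there by (ii).

Part (iv) follows by substitution, since $f$ is odd. ∎

### C.2 Proofs of Theorem 2.2 and Corollary 2.3

We use the following standard facts (Pugh and Shub, 1970; Hirsch et al., 1977). Let $\mathcal C$ be a compact manifold of equilibria of a smooth flow, and suppose that the linearization normal to $\mathcal C$ is hyperbolic with $r$ unstable directions.

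- All forward orbits that stay sufficiently near $\mathcal C$ lie in a smooth embedded manifold $W^s_{\rm loc}(\mathcal C)$ of codimension $r$, whose points converge to $\mathcal C$.
- The orbits that tend to a given $x^*\in\mathcal C$ in backward time form its unstable manifold. Locally this is a smooth graph over the unstable eigenspace.
- Near $x^*$, the flow is topologically conjugate to $\dot{\mathsf c}=0$, $\dot{\mathsf s}=-\mathsf s$, $\dot{\mathsf u}=\mathsf u$, with $\mathsf u\in\mathbb R^r$ and $x^*$ at the origin.

Define a tree $\mathcal T$ as follows. In case (T) it is $G$ without its loops. In case (G) it is the star with center $v$ and one leaf for each block. For an edge $e$ of $\mathcal T$, let $A_e$ be the set of tokens that $e$ separates from $v$. Then $0<m(A_e)\le m_*<1$. For a set $F$ of edges of $\mathcal T$, put

$$
\sigma_i=(-1)^{\#\{e\in F:\ i\in A_e\}},\qquad \mathcal C_F=\{(\sigma_ip)_{i\in[n]}:p\in\mathbb S^{d-1}\}.
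$$

Each $\mathcal C_F$ consists of equilibria, and $\mathcal C_\emptyset$ is the consensus manifold.

**Step 1: for $z\in\mathcal O$, every trajectory converges to some $\mathcal C_F$.**

In case (T), consider any equilibrium. A leaf is equal or opposite to its neighbor, so it exerts no force on it. Removing leaves one at a time shows that all tokens are collinear.

In case (G), fix a block of size $b$. Let $\underline c=c_{ij}$ be its smallest inner product, and suppose $\underline c>0$. A token $l$ of the block contributes to $(b+1)\dot c_{ij}$ the amount

$$
W_{il}(c_{jl}-c_{il}\underline c)+W_{jl}(c_{il}-c_{jl}\underline c)\ge2e^{-\beta}\underline c\,(1-\underline c).
$$

Here we used that both brackets are nonnegative and both weights are at least $e^{-\beta}$.

The field $Y(x)=e^{\beta(\langle x,x_v\rangle-1)}\mathbf P_x^\perp x_v$ is $(\beta+2)$-Lipschitz on the sphere. The token $v$ therefore contributes

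$$
-\langle Y(x_i)-Y(x_j),x_i-x_j\rangle\ge-2(\beta+2)(1-\underline c).
$$

Thus, for almost every $t$,

$$
(b+1)\,\dot{\underline c}\ge2(1-\underline c)\,\big(be^{-\beta}\underline c-\beta-2\big).
$$

Since $\underline c(0)>\cos2\alpha$, the size condition gives $\underline c\to1$. At the limiting equilibrium the block is a single point, which must be $\pm x_v$.

**Step 2: $\mathcal C_F$ is normally hyperbolic with $|F|(d-1)$ unstable directions.**

At $(\sigma_ip)_i$, the linearization acts on vectors $y_i\in p^\perp$ by

$$
d_i\dot y_i=(My)_i:=\sum_{j\in\mathcal N_i}W_{ij}(y_j-\sigma_i\sigma_jy_i).
$$

It consists of $d-1$ copies of a scalar system. In the scalar variables $\psi_i=\sigma_iy_i$, the quadratic form of $M$ is

$$
-\sum_E\sigma_i\sigma_jW_{ij}(\psi_i-\psi_j)^2.
$$

In case (T), the edge differences are independent coordinates modulo constants, and exactly the edges in $F$ have positive coefficients.

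In case (G), put $\chi_j=\psi_j-\psi_v$. A block of size $b$ contributes $-\sum_{j<l}(\chi_j-\chi_l)^2+\omega\sum_j\chi_j^2$, where $\omega=\kappa$ if its edge lies in $F$ and $\omega=-1$ otherwise. This form has the eigenvalue $\omega$ once, and its other eigenvalues equal $\omega-b<0$.

In both cases $M$ has $|F|$ positive eigenvalues and a one-dimensional kernel. By Sylvester's law of inertia, the same holds for $\operatorname{diag}(d_i)^{-1}M$. This proves the claim.

The initial states converging to $\mathcal C_F$ form the countable union of the manifolds $\phi_{-T}(W^s_{\rm loc}(\mathcal C_F))$, $T\in\mathbb N$. Apply Sard's theorem to their projections onto the space of backgrounds. For almost every $z$, the sphere $\mathbb S^{d-1}\times\{z\}$ is transverse to all of them. Fix such a $z\in\mathcal O$.

By dimension, the sphere misses these manifolds when $|F|\ge2$. Each $\xi\in X$ therefore leads to a point $x^*\in\mathcal C_{\{e\}}$ for a single edge $e=e(\xi)$. Let $p_\xi=x_v^*$, and define $B_\xi$ to be the open cap with center $p_\xi$ and radius $\pi m(A_e)$.

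**Step 3: the nonconstant orbits leaving $x^*$ reach consensus, and their leaders fill $\partial B_\xi$.**

Write $p=p_\xi$. The matrix $\operatorname{diag}(d_i)^{-1}M$ is irreducible and has nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its unique positive eigenvalue has an eigenvector $\varphi$ with all entries positive. The unstable eigenspace is $\{(\varphi_iq)_i:q\perp p\}$.

For a unit vector $q\perp p$, the invariant system on the great circle through $p$ and $q$ has an unstable curve at $x^*$ tangent to $(\varphi_iq)_i$. These curves project onto all lines through the origin of the unstable eigenspace, so they fill the local unstable manifold.

On the branch leaving in direction $(\varphi_iq)_i$, all tokens satisfy $\langle x_i,q\rangle>0$ at early times. By Lemma C.1(ii), their angles stay in $(0,\pi)$ and converge to a common value. As $t\to-\infty$, the angles tend to $\pi$ on $A_e$ and to $0$ elsewhere. Conservation of $\sum_i d_i\theta_i$ shows that the leader is

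$$
p\cos(\pi m(A_e))+q\sin(\pi m(A_e)).
$$

As $q$ varies, these points fill $\partial B_\xi$.

**Step 4: behavior near an exceptional point.**

Let $\xi\in X$ and $\varepsilon>0$. We claim that there are a time $T_0$ and an arbitrarily small closed ball $U_\xi$ around $\xi$ such that:

1. $U_\xi\cap X=\{\xi\}$;
2. $L_z$ maps $U_\xi\setminus\{\xi\}$ into the $\varepsilon$-neighborhood of $\partial B_\xi$;
3. every trajectory starting in $U_\xi\times\{z\}$ has $x_i(t)\ne-\sigma_ip$ for all $i$ and all $t\ge T_0$.

In the conjugacy coordinates at $x^*$, consider the box and its exit face

$$
N_\delta=\{|\mathsf c|,|\mathsf s|\le\delta,\ |\mathsf u|\le r_0\},\qquad Z_\delta=N_\delta\cap\{|\mathsf u|=r_0\}.
$$

Take $r_0$ and $\delta$ small enough that $x_i\ne-\sigma_ip$ on the box, and that the box lies in the domain of a smooth submersion $\Theta$ into $\mathbb R^{d-1}$ whose zero set is $W^s_{\rm loc}(\mathcal C_{\{e\}})$ there.

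By Step 3, $Z_0$ is a compact subset of $\mathcal B$ with $L(Z_0)=\partial B_\xi$. By Lemma C.1(ii), the tokens on its forward orbits stay a positive distance from $\pm p$. Lemma C.1(iii) then shows that, for small $\delta$, the face $Z_\delta$ lies in $\mathcal B$, its leaders lie within $\varepsilon$ of $\partial B_\xi$, and the tokens on its forward orbits avoid $\pm p$.

A point of the box with $\mathsf u\ne0$ flows inside the box to $Z_\delta$. A point with $\mathsf u=0$ stays in the box. Within the box, therefore, the three sets $\{\mathsf u=0\}$, $\{\Theta=0\}$ and the complement of $\mathcal B$ coincide.

Choose an integer $T_0$ with $\phi_{T_0}(\xi,z)$ in the interior of the box. By transversality, $\Theta\circ\phi_{T_0}(\cdot,z)$ is a local diffeomorphism at $\xi$. Properties 1–3 follow for every small enough $U_\xi$. In particular, the compact set $X$ is discrete and hence finite.

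Because that map is a local diffeomorphism, the image of $\partial U_\xi$ is not null-homotopic in $N_\delta\cap\{\mathsf u\ne0\}$. So $\mathsf u/|\mathsf u|$ takes every value on this image. Every point of $Z_0$ thus shares its $\mathsf u$-coordinate with a point of $Z_\delta$ that is reached from $\partial U_\xi$. Letting $\delta\to0$ gives

$$
\partial B_\xi\subset\overline{\mathcal R_z}.\tag{5}
$$

**Step 5: the degree count.**

Fix $y\notin\bigcup_\xi\partial B_\xi$. Choose $\varepsilon$ so small that the closed band of points within $2\varepsilon$ of $\partial B_\xi$ avoids $y$ and $\pm p_\xi$, for each $\xi$. Take disjoint balls $U_\xi$ from Step 4, and let $\Omega$ be the complement of their interiors. By property 2, $L_z^{-1}(y)$ is a compact subset of the interior of $\Omega$. So $\deg(L_z,y)=\deg(L_z,\Omega,y)$ is well defined.

Let $g_i:\mathbb S^{d-1}\to\mathbb S^{d-1}$ send the initial position of $v$ to $x_i(T)$. The flow is a homotopy from $g_v$ to the identity, and from every other $g_i$ to a constant. Hence $\deg g_i=\mathbf 1\{i=v\}$.

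Take $T$ larger than every $T_0$ and so large that each $g_i$ is within $\varepsilon$ of $L_z$ on $\Omega$. The geodesic homotopy from $g_i$ to $L_z$ keeps each $\partial U_\xi$ inside its band. Therefore $\deg(g_i,\Omega,y)=\deg(L_z,y)$.

The function $\deg(g_i,U_\xi,\cdot)$ is constant on each side of the band. Consider its jump

$$
\iota_\xi=\deg(g_i,U_\xi,p_\xi)-\deg(g_i,U_\xi,-p_\xi).
$$

This depends only on the homotopy class of $g_i|_{\partial U_\xi}$ in $\mathbb S^{d-1}\setminus\{\pm p_\xi\}$. Indeed, two maps of the ball with homotopic boundary values glue to a self-map of a sphere, whose degree can be computed at either pole. The class in question is that of $L_z|_{\partial U_\xi}$, so $\iota_\xi$ does not depend on $i$, on $T$, or on the small ball.

Property 3 gives $\deg(g_i,U_\xi,-\sigma_ip_\xi)=0$. It follows that

$$
\deg(g_i,U_\xi,y)=\iota_\xi\big(\mathbf 1\{y\in B_\xi\}-\mathbf 1\{i\in A_{e(\xi)}\}\big).
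$$

Put $J_e=\sum_{\xi:\,e(\xi)=e}\iota_\xi$. Additivity of the degree yields

$$
\mathbf 1\{i=v\}=\deg(L_z,y)+\sum_{\xi\in X}\iota_\xi\mathbf 1\{y\in B_\xi\}-\sum_{e:\,i\in A_e}J_e.\tag{6}
$$

For $i=v$ the last sum is empty, so

$$
\deg(L_z,y)=1-\sum_{\xi\in X}\iota_\xi\mathbf 1\{y\in B_\xi\}.\tag{7}
$$

Outside the closed caps the degree is $1$, so $y$ is attained. Inside a closed cap, $y$ is within $\pi m_*$ of its boundary. Together with (5), this proves (a).

Comparing (6) and (7) gives $\sum_{e:\,i\in A_e}J_e=1$ for every $i\ne v$. This sum runs over the path in $\mathcal T$ from $v$ to the node containing $i$. Hence $J_e=1$ for the $K$ edges at $v$, and $J_e=0$ for all other edges. Integrating (7) gives

$$
\int\deg(L_z,y)\,d\mu(y)=1-\sum_eJ_e\,\mathsf a_d(\pi m(A_e))=\Pi_v,
$$

which proves (b). ∎

*Proof of Corollary 2.3.* If $r+s\le\pi$, two disjoint open caps of radii $r$ and $s$ fit inside a cap of radius $r+s$. So $\mathsf a_d$ is superadditive, and $\Pi_v\ge0$.

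An edge that splits the mass into $m$ and $1-m$ contributes $\mathsf a_d(\pi m)+\mathsf a_d(\pi-\pi m)=1$ to $\sum_v(1-\Pi_v)$. There are $n-1$ edges, so $\sum_v\Pi_v=1$.

The last two claims follow from $\mathsf a_2(r)=r/\pi$ and from $\mathsf a_d(r)\to0$ as $d\to\infty$ for $r<\pi/2$. ∎

### C.3 Proof of Theorem 2.4

Constants in this section depend only on $\beta$. The hypothesis on $Q$ gives $|S|\le c\,d_{\min}$. For a unit vector $a$, set

$$
V_a=\sum_i d_i\big(1-\langle a,x_i\rangle^2\big),\qquad \mathcal D_H=\sum_{E_H}|x_i-x_j|^2,\qquad \rho_{ij}=|\mathbf P^\perp_{x_i}x_j|.
$$

The number $\rho_{ij}$ is the sine of the angle between two lines. It is a metric on lines, since it equals $\|x_ix_i^\top-x_jx_j^\top\|_F/\sqrt2$. In Steps 1 and 2 we assume that all tokens of $H$ lie within $\pi/6$ of $a$.

**Step 1: edges meeting the coalition.**

Let $\hat x$ be the harmonic extension of $(x_j)_{j\in H}$ to $[n]$. It minimizes the quadratic energy in each coordinate, so

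$$
\sum_{E_S}|\hat x_i-\hat x_j|^2\le\eta\,\mathcal D_H,\qquad \eta=\eta(S).
$$

Each $\hat x_i$ is a convex combination of tokens in $H$, so $|\hat x_i|\ge1/2$. Put $r_i=|\mathbf P^\perp_{x_i}\hat x_i|$, which vanishes on $H$. The triangle inequality through the line of $\hat x_j$ gives

$$
\rho_{ij}\le2\big(r_i+r_j+|\hat x_i-\hat x_j|\big).\tag{8}
$$

Let $s\in S$. If $c\le1/2$, at least half of $\mathcal N_s$ lies in $H$. In (1), write $x_j=\hat x_s+(\hat x_j-\hat x_s)$ for these neighbors, and use (8) for the others. This gives

$$
\frac\kappa2d_sr_s\le d_s|\dot x_s|+2\sum_{j\in\mathcal N_s}|\hat x_j-\hat x_s|+2\sum_{j\in\mathcal N_s\cap S}(r_s+r_j).
$$

Square, divide by $d_s$, apply Cauchy–Schwarz and sum over $s$:

$$
\frac{\kappa^2}{12}\sum_{S}d_sr_s^2\le\sum_Sd_s|\dot x_s|^2+8\eta\,\mathcal D_H+16|S|\sum_Sr_s^2.
$$

Since $|S|\le c\,d_s$, the last term can be absorbed on the left when $c$ is small. Using (8) again,

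$$
\sum_{E_S}\rho_{ij}^2\le C\big(-\dot{\mathcal E}+\eta\,\mathcal D_H\big).\tag{9}
$$

**Step 2: a Lyapunov function.**

Put $h_i=\langle a,x_i\rangle$. For an edge with $\rho_{ij}\ne0$, let $e_\pm=(x_i\pm x_j)/|x_i\pm x_j|$, an orthonormal pair. Then

$$
\dot V_a=-2\sum_EW_{ij}\big(2h_ih_j-c_{ij}(h_i^2+h_j^2)\big)=-2\sum_EW_{ij}\,\rho_{ij}^2\big(\langle a,e_+\rangle^2-\langle a,e_-\rangle^2\big),
$$

where edges with $\rho_{ij}=0$ contribute zero.

On $E_H$ we have $\langle a,e_+\rangle^2\ge3/4$, and hence $\langle a,e_-\rangle^2\le1/4$. We also have $\rho_{ij}^2\ge\frac34|x_i-x_j|^2$ there. Therefore

$$
\dot V_a\le-\tfrac34\kappa\,\mathcal D_H+2\sum_{E_S}\rho_{ij}^2\le-C_1\dot{\mathcal E},
$$

by (9), once $\eta\le c$ is small. So $V_a+C_1\mathcal E$ is nonincreasing. Since $\mathcal E(0)\le\sum_E(1-c_{ij})\le2Q$, we obtain

$$
V_a(t)\le V_a(0)+2C_1Q\tag{10}
$$

for as long as $H$ stays within $\pi/6$ of $a$.

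**Step 3: confinement.**

Suppose that a token $j\in H$ is the first to reach distance $\pi/12$ from $u$. Up to that time (10) holds with $a=u$. As $V_u(0)\le Q$, it gives $V_u\le Cc\,d_{\min}^2$.

For $l\in H$ we have $|x_l-u|\le2(1-\langle u,x_l\rangle^2)^{1/2}$. Hence

$$
\sum_{l\in\mathcal N_j}|x_l-u|\le2|S|+2\sqrt{d_jV_u/d_{\min}}\le C\sqrt c\,d_j.
$$

At the hitting time, $\langle\mathbf P^\perp_{x_j}u,x_l\rangle\ge\sin^2(\pi/12)-|x_l-u|$ for every $l$. So (1) gives

$$
\frac d{dt}\langle u,x_j\rangle\ge\kappa\sin^2(\pi/12)-C\sqrt c>0
$$

for small $c$. This is impossible at a first hitting time, so $H$ stays within $\pi/12$ of $u$.

**Step 4: the linear bound.**

Suppose that consensus is reached at $L$, and let $\Delta=d_{\mathbb S}(L,u)\le\pi/12$. Extend the geodesic from $L$ through $u$ by a length $\pi/12$, and call its endpoint $a$. By Step 3, (10) holds for this $a$ at all times.

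The function $\sin^2$ is 1-Lipschitz. Letting $t\to\infty$ in (10) therefore gives

$$
\operatorname{vol}([n])\Big(\sin^2\big(\tfrac\pi{12}+\Delta\big)-\sin^2\tfrac\pi{12}\Big)\le\operatorname{vol}(S)+\sum_{H}d_j\theta_j+2C_1Q.
$$

The bracket on the left is at least $\Delta/2$, and $Q\le\operatorname{vol}(S)+\sum_Hd_j\theta_j$. This proves (4). ∎

### C.4 Proof of Theorem 2.5

For the window mask, $w+1\le d_i\le2w+1$. For scalar- or vector-valued $\psi$, write $\mathcal D(\psi)=\sum_E|\psi_i-\psi_j|^2$.

**Lemma C.2 (Local Poincaré inequality).** *Let $I\subset[n]$ be an interval with $w+1\le|I|\le3w+1$, and let $J=I\setminus S$ with $|S|\le w/8$. Let $\bar\psi$ be the mean of $\psi$ on $J$, and let $\mathcal D_J$ be the sum of $(\psi_i-\psi_j)^2$ over edges inside $J$. Then, for an absolute constant $C$,*

$$
\sum_{j\in J}(\psi_j-\bar\psi)^2\le\frac Cw\,\mathcal D_J.
$$

*Proof.* Put $b=\lfloor(w+1)/2\rfloor\ge w/2$. Split $I$ as evenly as possible into $\lceil|I|/b\rceil$ intervals. There are between two and eight of them, with lengths in $[b/2,b]$. Each keeps at least $w/8$ tokens after $S$ is removed.

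Two consecutive parts form a clique. On a clique, the sum of squared deviations from the mean equals the sum over its edges divided by its size, which is at most $4\mathcal D_J/w$. Consecutive cliques share at least $w/8$ tokens, so their means differ by at most $C\sqrt{\mathcal D_J}/w$. Summing over the at most seven cliques proves the lemma. ∎

**Proof of (a).** Let $|S|=k\le w/8$. Given $\psi$ on $H$, write $\mathcal D_H=\sum_{E_H}(\psi_i-\psi_j)^2$. For $s\in S$, define $\psi_s$ as the mean of $\psi$ on $\mathcal N_s\setminus S$.

By Lemma C.2 with $I=\mathcal N_s$, the edges from $s$ to $H$ contribute at most $C\mathcal D_H/w$. For adjacent $s,s'\in S$, the lemma with $I=\mathcal N_s\cup\mathcal N_{s'}$ gives $(\psi_s-\psi_{s'})^2\le C\mathcal D_H/w^2$. Hence $\eta(S)\le Ck/w$.

Also $\operatorname{vol}(S)/d_{\min}^2\le2k/w$ and $k/(2n)\le m(S)\le2k/n$. For $k\le cw$, Theorem 2.4 now gives the upper bound.

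For the lower bound, place all of $S$ at one point at angle $\pi/2$ from $u$. By Lemma C.1(ii) and (iv), the leader lies at angle $\frac\pi2m(S)\ge\pi k/(4n)$ from $u$. ∎

**Proof of (b).** Let $k=\lceil C_0(1+\beta)w\rceil$ and $s_0=1/(2\sqrt{1+\beta})$. For $|s|\le s_0$,

$$
f'(s)=e^{\beta(\cos s-1)}(\cos s-\beta\sin^2s)\in[\tfrac12,1].
$$

Consider the convex set of real angle vectors whose edge differences are at most $s_0$. On this set $\mathcal E$ is convex, and $\mathcal D(\theta)/4\le\mathcal E\le\mathcal D(\theta)/2$.

Choose a great circle through $u$ and $y$, with $u$ at angle $0$ and $y$ at angle $\vartheta\in[0,\pi]$. For $\tau\in\mathbb R$ and $\ell\ge k$, define the ramp

$$
\theta_i^{\tau,\ell}=2\pi\min\Big\{1,\max\Big\{0,\frac{i-\tau}{\ell}\Big\}\Big\}.
$$

Its edge differences are at most $2\pi w/\ell$, which is less than $s_0/3$ for large $C_0$. By Cauchy–Schwarz,

$$
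\mathcal D(\theta^{\tau,\ell})\le w^3\sum_i\big(\theta^{\tau,\ell}_{i+1}-\theta^{\tau,\ell}_i\big)^2\le\frac{4\pi^2w^3}{\ell}.\tag{11}
$$

Start from $\theta(0)=\theta^{\tau,k}$. All but at most $k$ consecutive tokens have angle $0$ or $2\pi$, so they equal $u$. As $\tau$ increases, the degree-weighted mean angle moves continuously from $2\pi$ to $0$. Choose $\tau$ so that it equals $\vartheta$.

We claim that all edge differences stay below $s_0/3$. Otherwise, consider the first time at which some edge has $\theta_i-\theta_j=s_0/3$. The energy has not increased, so $\mathcal D(\theta)\le8\pi^2w^3/k$ by (11).

The angles on $I=\mathcal N_i\cup\mathcal N_j$ lie in an interval of length $s_0$. Let $\bar\theta$ be their mean. Lemma C.2 with $S=\emptyset$ gives

$$
|\dot\theta_i-f(\bar\theta-\theta_i)|\le\frac1{d_i}\sum_{l\in\mathcal N_i}|\theta_l-\bar\theta|\le\frac{C\sqrt{\mathcal D(\theta)}}{w}\le C'\sqrt{w/k},
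$$

with $C'$ absolute. The same bound holds for $j$. Since $f'\ge1/2$ on $[-s_0,s_0]$,

$$
\dot\theta_i-\dot\theta_j\le-s_0/6+2C'\sqrt{w/k}<0
$$

when $C_0$ is large. This contradiction proves the claim.

It follows that, for all time,

$$
\frac d{dt}\sum_id_i(\theta_i-\vartheta)^2=-2\sum_E(\theta_i-\theta_j)f(\theta_i-\theta_j)\le-\mathcal D(\theta).\tag{12}
$$

The weighted mean remains $\vartheta$ and $G$ is connected. So every $\theta_i$ tends to $\vartheta$, and the leader is $y$. ∎

**Proof of (c).** Constants may now depend on $w$ and $\beta$.

We first bound the decay of $D(t)=\mathcal D(\theta(t))$. Let $\psi=\theta^{\tau,\ell}$ with $\ell\ge k$. Convexity gives

$$
\frac12\frac d{dt}\sum_i d_i(\theta_i-\psi_i)^2\le\mathcal E(\psi)-\mathcal E(\theta).
$$

The vectors $\theta(0)$ and $\psi$ differ in at most $\ell+1$ entries. Integrating, and using (11) and the monotonicity of $\mathcal E$, we obtain $\mathcal E(\theta(t))\le C(1/\ell+\ell/t)$. The choice $\ell=k+\sqrt t$ for $t\ge1$ gives

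$$
D(t)\le C(1+t)^{-1/2}.
$$

By (12), $\int_0^\infty D\,dt\le Cn$. Splitting the integral of $D^2$ at $t=n^2$, we conclude that

$$
\int_0^\infty\Big(D^2+\frac Dn\Big)dt\le C\log n.\tag{13}
$$

Now put $\zeta=\tilde x-x$, where both configurations evolve under (1), and suppose for the moment that $\|\zeta\|_2\le s_0/3$. With $a_{ij}=x_j-x_i$, equation (1) reads

$$
d_i\dot x_i=\sum_{j\in\mathcal N_i}e^{-\beta|a_{ij}|^2/2}\Big(a_{ij}+\tfrac12|a_{ij}|^2x_i\Big).
$$

The edge vectors of both solutions have length at most $s_0$. On that ball, the Jacobian of $a\mapsto e^{-\beta|a|^2/2}a$ is at least $\frac12\mathrm{Id}$. For the radial terms, we use the identity $\langle\tilde\lambda\tilde x_i-\lambda x_i,\zeta_i\rangle=\frac12(\tilde\lambda+\lambda)|\zeta_i|^2$, which holds for all scalars $\lambda,\tilde\lambda$. Together these give

$$
\frac12\frac d{dt}\sum_id_i|\zeta_i|^2\le-\frac12\mathcal D(\zeta)+\frac12\big(\mathcal D(x)+\mathcal D(\tilde x)\big)\|\zeta\|_\infty^2\le-\frac14\mathcal D(\zeta)+\frac32D\,\|\zeta\|_\infty^2.
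$$

The second inequality uses $\mathcal D(x)\le D$, $\mathcal D(\tilde x)\le2D+2\mathcal D(\zeta)$ and $\|\zeta\|_\infty\le1/2$.

Telescoping $|\zeta_i|^2$ along the sequence gives

$$
\|\zeta\|_\infty^2\le\frac{\|\zeta\|_2^2}{n}+2\|\zeta\|_2\sqrt{\mathcal D(\zeta)}.
$$

By Young's inequality,

$$
\frac12\frac d{dt}\sum_id_i|\zeta_i|^2\le\Big(9D^2+\frac{3D}{2n}\Big)\|\zeta\|_2^2.
$$

Grönwall's inequality and (13) yield $\|\zeta(t)\|_2\le n^{\gamma'}\delta$ for some $\gamma'=\gamma'(w,\beta)$. Choose $\gamma>\gamma'$ with $2^{\gamma'-\gamma}<s_0/3$. For $\delta\le n^{-\gamma}$, the temporary bound on $\|\zeta\|_2$ then holds for all time by continuity.

Since $x_i(t)\to y$ for every $i$, the perturbed tokens eventually lie in a cap of radius less than $\pi/2$ around $y$. They reach consensus by Lemma C.1(ii), and their leader is within $n^\gamma\delta$ of $y$. ∎
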